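\documentclass[a4paper,10pt]{amsart}

\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem*{rmk*}{Remark}

\newcommand{\q}{\mathbf{q}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\bigo}{\mathcal{O}}

\title{A Short Proof of Convergence for Time Coupled Diffusion Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider $n$ random points carried by a compact manifold which moves through
$\R^d$. A theorem of Marshall and Hirn states that the product of the diffusion
operators built from successive snapshots of these points approximates heat flow
for the evolving metric, at an explicit rate. We give a short, self-contained
proof. Each operator is tested on a single function, the exact solution at the
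previous time, and the resulting errors are added. The tools are Taylor's
theorem and Bernstein's inequality. The stated rate holds uniformly over points
and times with high probability, and it holds in mean with the intrinsic
dimension in place of $d$.
\end{abstract}

\maketitle

\section{Introduction} \label{sec:introduction}

The diffusion maps construction \cite{CL} turns a sample from a manifold into a
Markov matrix, one step of which imitates heat flow for a short time
$\varepsilon$. When the sample moves, each snapshot has its own matrix $\PP_i$.
Marshall and Hirn \cite{MH} summarize such data through the products
\begin{equation} \label{eqn:product}
\PP^{(\ell)} = \PP_\ell \PP_{\ell-1} \cdots \PP_1 .
\end{equation}
Their main result \cite[Theorem 3.1]{MH} is that, for smooth $f$, the vector
$\PP^{(\lceil t/\varepsilon \rceil)} f$ agrees with the solution of
$\partial_t u = \Delta_{g(t)} u$, $u(\cdot,0) = f$, up to an error of order
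$\varepsilon + n^{-1/2} \varepsilon^{-d/4-1/2}$.

The argument in \cite{MH} compares operators. It bounds the Laplacians on the
span of finitely many eigenfunctions of $\Delta_{g(0)}$, and there expands the
heat flow in an ordered exponential series. Both the series and
\eqref{eqn:product} are compared with a product of factors
$I + \varepsilon \Delta_{g(i\varepsilon)}$, using a one step estimate adapted
from \cite{Singer}, and a closure is taken at the end. This route is delicate:
the span need not be invariant under $\Delta_{g(\tau)}$, and the constants depend
on its dimension.

In this paper, we show that none of this machinery is required. Let $u_i$ be the
solution at time $i \varepsilon$. The errors $e_i = \PP^{(i)} f - u_i$ satisfy
$e_0 = 0$ and
\begin{equation} \label{eqn:recursion}
e_i = \PP_i e_{i-1} + r_i, \quad \text{where} \quad r_i = \PP_i u_{i-1} - u_i .
\end{equation}
A Markov matrix does not increase the maximum norm, so
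\begin{equation} \label{eqn:sum}
\| e_\ell \|_\infty \le \| r_1 \|_\infty + \cdots + \| r_\ell \|_\infty .
\end{equation}
These two lines replace the series, the eigenfunctions, the closure, and Lemmas
3.2, 3.3 and Appendix B of \cite{MH}. They hold for every sample, so it does not
matter that the matrices $\PP_i$ are dependent. What remains is the one step
estimate, which we prove instead of quoting. Here too the exact solution helps:
$r_i(x)$ is an average of the increments $u_{i-1}(y) - u_i(x)$, the heat equation
makes the numerator of this average small, and the denominator only has to be
bounded below.

\subsection{Related works}

Deducing convergence from consistency and stability, as in \eqref{eqn:sum}, is
the classical method of Lax and Richtmyer \cite{LR}. In \cite{YJH} Yan, Jiang,
and Harlim apply it to kernel discretizations of parabolic equations on a fixed
manifold. For time-dependent generators, but without random data, see the product
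formula of Shamarova \cite{Shamarova} and the geodesic random walks of Kuwada
\cite{Kuwada}.

The closest work is \cite{CW26}, where Cheng and Wu treat powers of one diffusion
matrix on a static manifold by telescoping along the heat flow in the maximum
norm. They compare each step with the heat semigroup by means of the heat kernel
parametrix and smoothing estimates, which allows $f$ to be merely bounded. We use
the same telescoping, but for smooth $f$ we need no heat kernel estimates, and
this is why the metric can vary at no extra cost.

Our one step estimate also rests on known ideas. The expansion
\eqref{eqn:expansion} below is that of Coifman and Lafon \cite{CL}. In
\cite{Singer} Singer observes that its odd order term vanishes by symmetry, and
that the sampling error gains a factor $\sqrt{\varepsilon}$. In
\cite[Theorem 6.2]{CW22} Cheng and Wu show that this gain survives the density
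normalization. Finally, to remove a logarithm we compare the stationary
distributions of consecutive matrices, in the spirit of the stability theory of
Saloff-Coste and Z\'u\~niga \cite{SZ}.

\subsection{Organization}
Section \ref{sec:tcdm} fixes the model and the operators. Section \ref{sec:heat}
contains the theorem and its proof, and Section \ref{sec:conclusion} concludes.
Appendix \ref{app:boundary}, which the proof does not use, shows that the rate
can fail when the manifold has a boundary.

\section{Time coupled diffusion operators} \label{sec:tcdm}

\subsection{Notation}
We work in the model of \cite{MH}, with its regularity assumptions made explicit.
The manifold $\M$ is smooth, compact, without boundary, and of dimension
$k \ge 1$. The maps $\iota_\tau : \M \to \R^d$, $0 \le \tau \le T$, form a smooth
family of embeddings, and $g(\tau)$ is the induced metric, with volume measure
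$V_\tau$. Note that $k < d$, since a nonempty compact set cannot be open in
$\R^d$. The points of $X = \{x_1,\ldots,x_n\}$ are drawn independently from a law
$\mu$ with a smooth positive density, and we write $d\mu = q_\tau \, dV_\tau$.
They are observed at the times $\tau_i = i \varepsilon$, $1 \le i \le m$, where
$\varepsilon = T/m$.

Let $\mu_n = \frac1n \sum_j \delta_{x_j}$ be the empirical measure. For functions
on $X$, the norm $\|\cdot\|_p$ is that of $L^p(\mu_n)$. The positive constants
$c$ and $C$, and those implied by $\bigo(\cdot)$, may change from line to line.
They depend only on $\iota$, $\mu$, $T$, and on $f$ and $\beta$ in Theorem
\ref{thm:main}.

Set $\rho(x,y) = |\iota_0(x) - \iota_0(y)|$. By compactness, uniformly in $\tau$,
\begin{equation} \label{eqn:distances}
|\iota_\tau(x) - \iota_\tau(y)| \asymp
\min\{1, \operatorname{dist}_{g(\tau)}(x,y)\} \asymp \rho(x,y),
\end{equation}
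where $\asymp$ means that the ratio lies between $c$ and $C$. In particular,
smooth functions are Lipschitz with respect to $\rho$.

\subsection{Kernel construction}
The Gaussian kernel at time $\tau_i$ is
\[
K_i(x,y) = (4\pi\varepsilon)^{-k/2}
\exp\left( - \frac{|\iota_{\tau_i}(x) - \iota_{\tau_i}(y)|^2}{4\varepsilon} \right).
\]
It gives an empirical density estimate and its nonrandom counterpart,
\[
\q_i(x) = \int K_i(x,y) \, d\mu_n(y), \quad \text{and} \quad
\bar q_i(x) = \int K_i(x,y) \, d\mu(y).
\]
The diffusion operator is
\begin{equation} \label{eqn:P}
\PP_i h(x) = \frac{\int K_i(x,y) \, \q_i(y)^{-1} h(y) \, d\mu_n(y)}
{\int K_i(x,y) \, \q_i(y)^{-1} \, d\mu_n(y)}, \quad x \in X.
\end{equation}
This is exactly the matrix $\PP_{\varepsilon,i}$ of \cite{MH}, because constant
factors and the factor $\q_i(x)^{-1}$ used there cancel in the quotient. Its
entries are positive and its rows sum to one. We define $\PP^{(\ell)}$ by
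\eqref{eqn:product}, with $\PP^{(0)} = I$.

\section{Convergence to heat flow on $(\M, g(\cdot))$} \label{sec:heat}

From parabolic theory we use only that the limit is well defined: for
$f \in C^\infty(\M)$, the problem
\[
\partial_t u = \Delta_{g(t)} u, \quad u(\cdot,0) = f,
\]
has a unique solution $u \in C^\infty(\M \times [0,T])$; see
\cite{Friedman, Guenther}. The map $f \mapsto u(\cdot,t)$ is the heat kernel
operator, denoted $\T e^{\int_0^t \Delta_{g(\tau)} d\tau}$ in \cite{MH}. The
quantity to be estimated is therefore
\[
\err(x_j,t) = \big| \PP^{(\lceil t/\varepsilon \rceil)} f(x_j) - u(x_j,t) \big| .
\]

\begin{thm} \label{thm:main}
Let $f \in C^\infty(\M)$ and $\beta \ge 1$. There are constants $C$ and $C'$ such
that the following hold for all $n \ge 2$ and $m \ge 1$.
\begin{enumerate}
\item[(a)] With probability at least $1 - n^{-\beta}$, simultaneously for all
$x_j \in X$ and $t \in [0,T]$,
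\[
\err(x_j,t)
\le C \left( \varepsilon + \frac{\sqrt{\log n}}{n^{1/2} \varepsilon^{k/4+1/2}} \right)
\le C' \left( \varepsilon + \frac{1}{n^{1/2} \varepsilon^{d/4+1/2}} \right).
\]
\item[(b)] For each $j$ and each $t \in [0,T]$,
\[
\E \, \err(x_j,t)
\le C \left( \varepsilon + \frac{1}{n^{1/2} \varepsilon^{k/4+1/2}} \right).
\]
\end{enumerate}
\end{thm}

Part (a) contains \cite[Theorem 3.1]{MH} as stated, where $d$ is the ambient
dimension. Part (b) shows that the pointwise statement is also true, with no
logarithm, if $d$ is read as the intrinsic dimension, as in \cite{Singer}.

We first estimate the residual $r_i$ of \eqref{eqn:recursion}. Write
$u_i = u(\cdot,\tau_i)$ and
\[
\phi_i(x,y) = u_{i-1}(y) - u_i(x).
\]
Since $\PP_i$ preserves constants, $r_i(x)$ is the quotient \eqref{eqn:P} with
$h = \phi_i(x,\cdot)$. The first lemma bounds its numerator for infinite data.

\begin{lem} \label{lem:bias}
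For small $\varepsilon$ we have $c \le \bar q_i \le C$ and, uniformly in $i$ and
$x \in \M$,
\begin{equation} \label{eqn:bias}
\int \frac{K_i(x,y) \, \phi_i(x,y)}{\bar q_i(y)} \, d\mu(y) = \bigo(\varepsilon^2).
\end{equation}
\end{lem}

\begin{proof}
Fix $x$ and $\tau = \tau_i$, and write $\Delta = \Delta_{g(\tau)}$. We claim that
\begin{equation} \label{eqn:expansion}
\int K_i(x,y) h(y) \, dV_\tau(y) = h(x) + \varepsilon (\Delta h + \omega h)(x)
+ \bigo\big(\varepsilon^2 \|h\|_{C^4}\big),
\end{equation}
where $\omega$ is a smooth function of $(x,\tau)$ whose value will not matter.
Choose $R > 0$ below the injectivity radii of all the metrics. Let $\chi$ be a
smooth radial cutoff on $T_x\M$, equal to one for $|v| \le R/2$ and supported in
$|v| < R$, and let $J$ be the Jacobian of $\exp_x$. By \eqref{eqn:distances},
inserting the cutoff changes the integral by
$\bigo(e^{-c/\varepsilon} \|h\|_{C^0})$. The substitution
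$y = \exp_x(\sqrt{\varepsilon} z)$ then turns it into $F(\sqrt{\varepsilon})$,
where
\[
F(s) = \int_{T_x\M} A(s,z) \, h(\exp_x sz) \, dz, \qquad
A(s,z) = (4\pi)^{-k/2} e^{-|a(s,z)|^2/4} \, (\chi J)(sz),
\]
and
\[
a(s,z) = \frac{\iota_\tau(\exp_x sz) - \iota_\tau(x)}{s}
= \int_0^1 D(\iota_\tau \circ \exp_x)(\theta s z) \, z \, d\theta .
\]
The last formula shows that $A$ is smooth for $|s| \le 1$, including at $s = 0$.
On the support of $A$ we have $|a| \ge c|z|$ by \eqref{eqn:distances}, while the
$s$-derivatives of $a$ and of $(\chi J)(sz)$ grow at most polynomially in $z$.
Thus $A$ and its first four $s$-derivatives are $\bigo(e^{-c|z|^2})$, and
$|F^{(4)}| \le C \|h\|_{C^4}$. The substitution $z \mapsto -z$ shows that $F$ is
even, so
\[
F(s) = F(0) + \tfrac12 s^2 F''(0) + \bigo\big(s^4 \|h\|_{C^4}\big).
\]
The curve $s \mapsto \iota_\tau(\exp_x sz)$ has constant speed $|z|$, so its
acceleration is orthogonal to its velocity. Hence
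$|a(s,z)|^2 = |z|^2 + \bigo(s^2)$ for fixed $z$. Also $J(sz) = 1 + \bigo(s^2)$ in
normal coordinates. Therefore $\partial_s A(0,z) = 0$, and $A(0,\cdot)$ is the
centered Gaussian density with covariance $2I$. It follows that $F(0) = h(x)$ and
\[
F''(0) = 2 \Delta h(x) + h(x) \int \partial_s^2 A(0,z) \, dz .
\]
The last integrand is a Gaussian times a polynomial whose coefficients are smooth
in $(x,\tau)$. Calling the integral $2\omega$ gives \eqref{eqn:expansion}.

Taking $h = q_\tau$ in \eqref{eqn:expansion} yields the bounds on $\bar q_i$, and
$q_\tau / \bar q_i = 1 + \varepsilon b + \bigo(\varepsilon^2)$ with $b$ smooth on
$\M \times [0,T]$. Taking next $h = (1 + \varepsilon b) \phi_i(x,\cdot)$, we find
that the left side of \eqref{eqn:bias} equals
\[
\big(1 + \bigo(\varepsilon)\big) \big( u_{i-1}(x) - u_i(x) \big)
+ \varepsilon \Delta u_{i-1}(x) + \bigo(\varepsilon^2).
\]
This is $\bigo(\varepsilon^2)$, because
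$u_{i-1} - u_i = -\varepsilon \Delta u_i + \bigo(\varepsilon^2)$ by the heat
equation, and $\Delta u_{i-1} = \Delta u_i + \bigo(\varepsilon)$.
\end{proof}

To pass to finite data, we dominate all kernels by one wider Gaussian
\[
H(x,y) = \varepsilon^{-k/2} e^{-c_0 \rho(x,y)^2/\varepsilon}.
\]
We have $|\phi_i| \le C(\rho + \varepsilon)$, and widening a Gaussian absorbs
powers of $\rho/\sqrt{\varepsilon}$. So for a small fixed $c_0 > 0$,
\eqref{eqn:distances} gives
\begin{equation} \label{eqn:envelope}
K_i \le C H, \qquad K_i |\phi_i| \le C \sqrt{\varepsilon} H, \qquad
\int H(x,y) \, d\mu(y) \le C .
\end{equation}

\begin{lem} \label{lem:step}
Suppose that $\varepsilon$ is small and $n \varepsilon^{k/2+1} \ge 1$, and set
$N = n \varepsilon^{k/2}$. On an event $\Omega$ of probability at least
$1 - n^{-\beta}$, for all $1 \le i \le m$ and $x \in X$,
\begin{equation} \label{eqn:degrees}
c \le \q_i(x) \le C, \qquad \int H(x,y) \, d\mu_n(y) \le C,
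\end{equation}
and $\|r_i\|_\infty \le C \big(\varepsilon^2 + \sqrt{\varepsilon (\log n)/N}\big)$.
Moreover,
$\E \big[ \mathbf{1}_\Omega \|r_i\|_1 \big] \le C \big(\varepsilon^2 + \sqrt{\varepsilon/N}\big)$.
\end{lem}

\begin{proof}
The hypothesis gives $n \ge 1/\varepsilon$ and $N \ge n^{2/(k+2)}$. Thus
$m \le Tn$, and $(\log n)/N$ is as small as we wish once $\varepsilon$ is small.
Let $\xi_i(x)$ be the largest value of $|\int L(x,y) \, d(\mu_n - \mu)(y)|$ as
$L$ ranges over the three nonrandom kernels
\[
H(x,y), \qquad K_i(x,y), \qquad
\frac{K_i(x,y) \, \phi_i(x,y)}{\sqrt{\varepsilon} \, \bar q_i(y)} .
\]
By \eqref{eqn:envelope}, each satisfies $|L| \le C \varepsilon^{-k/2}$ and
$\int L(x,y)^2 \, d\mu(y) \le C \varepsilon^{-k/2}$. Conditionally on $x_j$, the
integral $\int L(x_j,y) \, d(\mu_n - \mu)(y)$ is therefore a diagonal term of size
$\bigo(1/N)$, plus a sum $S$ of $n-1$ independent centered variables which are
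bounded by $B = C/N$ and have total variance at most $\sigma^2 = C/N$. For such a
sum $\E|S| \le \sigma$, and Bernstein's inequality \cite[Chapter 2]{BLM} states
that
\[
\mathbb{P}(|S| > \lambda) \le
2 \exp\left( - \frac{\lambda^2}{2\sigma^2 + 2B\lambda/3} \right).
\]
Take $\lambda$ to be a large multiple of $\sqrt{(\log n)/N}$, and sum over the at
most $3Tn^2$ choices of $i$, $j$, and $L$. We obtain an event $\Omega$ of
probability at least $1 - n^{-\beta}$ such that
\begin{equation} \label{eqn:xi}
\max_i \|\xi_i\|_\infty \le C \sqrt{(\log n)/N} \ \text{ on } \Omega,
\qquad \text{while} \qquad \E \|\xi_i\|_1 \le C/\sqrt{N}.
\end{equation}

We now work on $\Omega$. There $\xi_i$ is small and
$|\q_i - \bar q_i| \le \xi_i$, so \eqref{eqn:degrees} follows from Lemma
\ref{lem:bias} and \eqref{eqn:envelope}. The denominator of $r_i(x)$ is at least
$\q_i(x)/\|\q_i\|_\infty \ge c$. Its numerator, with all integrals taken in $y$,
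is
\[
\int \frac{K_i \phi_i}{\bar q_i} \, d\mu
+ \int \frac{K_i \phi_i}{\bar q_i} \, d(\mu_n - \mu)
+ \int K_i \phi_i \, \frac{\bar q_i - \q_i}{\bar q_i \, \q_i} \, d\mu_n .
\]
Bounding these terms by \eqref{eqn:bias}, by the definition of $\xi_i$, and by
\eqref{eqn:envelope}, respectively, gives
\[
|r_i(x)| \le C \left( \varepsilon^2 + \sqrt{\varepsilon} \, \xi_i(x)
+ \sqrt{\varepsilon} \int H(x,y) \, \xi_i(y) \, d\mu_n(y) \right).
\]
By \eqref{eqn:degrees} and the symmetry of $H$, it follows that
$\|r_i\|_p \le C(\varepsilon^2 + \sqrt{\varepsilon} \|\xi_i\|_p)$ for $p = \infty$
and $p = 1$. Now apply \eqref{eqn:xi}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The error $\err$ is bounded by a constant, so we may assume that $\varepsilon$ is
small and that $n \varepsilon^{k/2+1} \ge 1$. With
$\ell = \lceil t/\varepsilon \rceil$ we have $|\tau_\ell - t| \le \varepsilon$,
and hence $\err(x_j,t) \le |e_\ell(x_j)| + C\varepsilon$.

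(a) On $\Omega$, inequality \eqref{eqn:sum} and Lemma \ref{lem:step} give, for
every $\ell \le m$,
\[
\|e_\ell\|_\infty \le \frac{CT}{\varepsilon}
\left( \varepsilon^2 + \sqrt{\frac{\varepsilon \log n}{N}} \right)
= CT \left( \varepsilon + \frac{\sqrt{\log n}}{n^{1/2} \varepsilon^{k/4+1/2}} \right).
\]
This is the first inequality, and the second is arithmetic. If
$n \le \varepsilon^{-k-6}$, then
$\sqrt{\log n} \le C \varepsilon^{-1/4} \le C \varepsilon^{-(d-k)/4}$. Otherwise
$\sqrt{(\log n)/n} \le n^{-1/4} \le \varepsilon^{k/4+3/2}$, and the last fraction
is at most $\varepsilon$.

(b) We use the same recursion \eqref{eqn:recursion} in a weighted $L^1$ norm. Let
\[
w_i(x) = \int \frac{K_i(x,y)}{\q_i(x) \, \q_i(y)} \, d\mu_n(y).
\]
The integrand is symmetric, so
$\int w_i \, \PP_i h \, d\mu_n = \int w_i h \, d\mu_n$ for every $h$. Since
$|\PP_i e_{i-1}| \le \PP_i |e_{i-1}|$, this implies
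\begin{equation} \label{eqn:weighted}
\|w_i e_i\|_1 \le \|w_i e_{i-1}\|_1 + \|w_i r_i\|_1 .
\end{equation}
The weights change slowly. Indeed, $\iota_\tau$ and $\partial_\tau \iota_\tau$ are
Lipschitz, so $\partial_\tau |\iota_\tau(x) - \iota_\tau(y)|^2 = \bigo(\rho^2)$.
The mean value theorem then gives $|K_i - K_{i-1}| \le C \varepsilon H$, as in
\eqref{eqn:envelope}. On $\Omega$, the bounds \eqref{eqn:degrees} yield
$c \le w_i \le C$ and, for $i \ge 2$, first $|\q_i - \q_{i-1}| \le C\varepsilon$
and then $|w_i - w_{i-1}| \le C\varepsilon$ on $X$. Thus
$w_i \le (1 + C\varepsilon) w_{i-1}$. Iterating \eqref{eqn:weighted} from
$e_0 = 0$, and using $(1 + C\varepsilon)^m \le e^{CT}$, we get
\[
\|e_\ell\|_1 \le C \big( \|r_1\|_1 + \cdots + \|r_\ell\|_1 \big)
\quad \text{on } \Omega .
\]
Off $\Omega$, which has probability at most $1/n \le \varepsilon$, the error is
bounded. The sample points are exchangeable, so by Lemma \ref{lem:step}
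\[
\E |e_\ell(x_j)| = \E \|e_\ell\|_1
\le C \varepsilon + \frac{CT}{\varepsilon}
\left( \varepsilon^2 + \sqrt{\frac{\varepsilon}{N}} \right)
\le C \left( \varepsilon + \frac{1}{n^{1/2} \varepsilon^{k/4+1/2}} \right).
\qedhere
\]
\end{proof}

\begin{rmk*}
The function $f$ enters the proof only through bounds, uniform in time, for $u$
in $C^4(\M)$, for $\partial_t u$ in $C^2(\M)$, and for $\partial_t^2 u$ in
$C^0(\M)$. The theorem therefore holds for every $f$ whose heat flow has this much
regularity.
\end{rmk*}

\section{Conclusion} \label{sec:conclusion}

The convergence theorem for time coupled diffusion maps follows from two facts:
the exact heat flow nearly satisfies the discrete recursion, and Markov matrices
do not amplify errors. Since no product of Laplacians is ever formed, their
failure to commute plays no role, and the uniform estimate for an evolving metric
is no harder than for a static one.

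\appendix

\section{Manifolds with boundary} \label{app:boundary}

The heat equation in \cite{MH} is posed without boundary conditions, but its
kernel is also called the Neumann heat kernel there. We show that the bias
$\bigo(\varepsilon)$ is false in general for the Neumann problem, so the theorem
has to be read on manifolds without boundary. For the behavior of graph
Laplacians near a boundary, see also \cite{ZB}.

Let $\M = [0,1]$ be static and uniformly sampled, and let $f(x) = \cos 2\pi x$.
The Neumann heat flow is $u(\cdot,t) = e^{-4\pi^2 t} f$. Drop the index $i$, and
define $\bar P$ and $\bar w$ like $\PP_i$ and $w_i$, with $\mu$ and $\bar q$ in
place of $\mu_n$ and $\q_i$. Formula \eqref{eqn:P} makes sense for all
$x \in [0,1]$. For fixed $\varepsilon$, almost surely $\mu_n \to \mu$ weakly, and
hence $\PP^{(m)} f \to \bar P^m f$ uniformly as $n \to \infty$. Either part of
Theorem \ref{thm:main} would thus imply
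$\int_0^1 |\bar P^m f - u(\cdot,T)| \, dx = \bigo(\varepsilon)$.

For small $\varepsilon$ we have $1/3 \le \bar q \le 1$ everywhere,
$\bar q \le 1 - c$ on $[0,\sqrt{\varepsilon}]$, and
$\bar q = 1 - \bigo(e^{-c/\varepsilon})$ on $[1/8,7/8]$. Now $\bar w(x)$ is the
average of $1/\bar q$ against the probability density $K(x,\cdot)/\bar q(x)$.
Hence $1 \le \bar w \le 3$ everywhere, $\bar w \ge 1 + c$ on
$[0,\sqrt{\varepsilon}]$, and $\bar w = 1 + \bigo(e^{-c/\varepsilon})$ on
$[1/4,3/4]$. Outside this last interval $f \ge 0$. Since
$\int \bar w \, \bar P^m f \, dx = \int \bar w f \, dx$ and $\int f \, dx = 0$,
\[
3 \int_0^1 |\bar P^m f - u(\cdot,T)| \, dx
\ge \int_0^1 \bar w \, \big( \bar P^m f - u(\cdot,T) \big) \, dx
= \big(1 - e^{-4\pi^2 T}\big) \int_0^1 (\bar w - 1) f \, dx
\ge c \sqrt{\varepsilon}
\]
for small $\varepsilon$, which rules out the rate $\bigo(\varepsilon)$.

\end{document}
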